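\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\Sine}{\operatorname{Sine}}
\newcommand{\im}{\operatorname{Im}}
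\newcommand{\re}{\operatorname{Re}}
\newcommand{\wick}[1]{{:}\,#1\,{:}}

\begin{document}
\title{\bf\Large A Sharp Fourth-Moment Theorem for Energy-Averaged Local Statistics of Matrix-Valued Multiple Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the eigenvalues, on the scale of their spacing, of multiple Wiener--It\^o integrals with respect to an $N\times N$ Hermitian Brownian motion. The kernels are arbitrary mirror symmetric square-integrable functions and may depend on $N$. For a normalized integral of order $q\ge2$, we prove that the local statistics, averaged over a macroscopic energy window, converge to those of the sine process whenever the limit superior of the fourth moment is less than $\ell+1$, where $\ell$ is the least prime factor of $q$. This threshold is sharp for every $q$. The same convergence holds for normalized sums of two integrals of opposite parity whose fourth moment tends to $2$. Both results follow from an energy-averaged universality theorem for all $L^2$-bounded sums of bounded order whose free counterparts are not asymptotically composite.
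\end{abstract}

\section{Introduction}
A limit theorem for a polynomial functional of a Gaussian field can often be read off from one moment. Nualart and Peccati \cite{NP05} proved that normalized elements of a fixed Wiener chaos are asymptotically Gaussian if and only if their fourth moments tend to $3$. Kemp, Nourdin, Peccati and Speicher \cite{KNPS12} found the counterpart in free probability. More precisely, let $I_q^S$ be the multiple Wigner integral with respect to a free Brownian motion, and let $f_N\in L^2(\R_+^q)$ be mirror symmetric with $\|f_N\|_2=1$. They proved the equivalence of two properties:
\begin{enumerate}
\item $\tau[I_q^S(f_N)^4]\to2$;
\item the law of $I_q^S(f_N)$ tends to the standard semicircular law.
\end{enumerate}
C\'ebron \cite{Ceb21} made this quantitative by means of a free Stein kernel. For sums of two chaoses of opposite parity, the classical theorem is due to Basse-O'Connor, Kramer-Bang and Svendsen \cite{BKS25} and the free theorem to Kemp and Miyagawa \cite{KM25}. Recently Chen and Li \cite{CL26} bounded the Wasserstein distance from $I_q^S(f)+I_r^S(g)$ to the semicircular law in terms of the fourth free cumulant and the $L^2$ norms of the internal contractions
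\begin{equation}\label{internal}
D_j(f,g)(x,y)=\int_{\R_+^r}f(x,t,y)\overline{g(t)}\,dt,\qquad x\in\R_+^j,\quad y\in\R_+^{q-r-j}.
\end{equation}

The free theorems describe the global spectrum of a random matrix. Let $(B_t)$ be an $N\times N$ Hermitian Brownian motion with $\E\tr B_t^2=t$, where $\tr=N^{-1}\Tr$. Define, entrywise in the sense of Wiener and It\^o,
\[
I_n^N(f)=\int f(t_1,\dots,t_n)\,dB_{t_1}\cdots dB_{t_n}.
\]
For mirror symmetric kernels $f_{n,N}\in L^2(\R_+^n)$ put
\begin{equation}\label{model}
F_N=\sum_{n=0}^dI_n^S(f_{n,N}),\qquad H_N=\sum_{n=0}^dI_n^N(f_{n,N}).
\end{equation}
If the kernels are bounded in $L^2$, then $\E\tr H_N^k=\tau(F_N^k)+O(N^{-2})$. We ask whether the fourth moment also decides how the eigenvalues of $H_N$ behave on the scale $1/N$.

Much is known about polynomials in finitely many independent matrices. Figalli and Guionnet \cite{FG16} proved universality for small polynomial perturbations of one matrix. Erd\H os, Kr\"uger and Nemish \cite{EKN20} obtained local laws through a finite-dimensional linearization. Guionnet, Huang and Wang \cite{GHW26} proved that a fixed noncomposite polynomial in Wigner matrices has sine statistics at every bulk energy outside a finite set, using the characterization of the sine process by loop equations due to Bourgade and Huang \cite{BH26}. These results do not cover \eqref{model}. A general kernel involves infinitely many independent matrices, and in a fourth-moment theorem the kernels vary along the sequence.

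Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $H_N$ and put $\xi_{N,E}=\sum_j\delta_{N(\lambda_j-E)}$. Let $\Sine_\rho$ be the determinantal process with kernel $\sin(\pi\rho(x-y))/(\pi(x-y))$, which is empty when $\rho=0$. We say that $(H_N)$ has \emph{averaged sine statistics} if the following holds along every subsequence on which the law of $F_N$ converges. The limit law has a density $\rho$, and
\begin{equation}\label{sine}
\int\chi(E)\Psi(\xi_{N,E})\,dE\longrightarrow\int\chi(E)\,\E\Psi(\Sine_{\rho(E)})\,dE\quad\text{in probability}
\end{equation}
for every $\chi\in C_c(\R)$ and every bounded, vaguely continuous function $\Psi$ of a point configuration. Our first result is the following.

\begin{theorem}\label{fourth}
Let $q\ge2$ and let $\ell$ be the least prime factor of $q$. Let $f_N\in L^2(\R_+^q)$ be mirror symmetric with $\|f_N\|_2=1$, and put $H_N=I_q^N(f_N)$. If
\[
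\limsup_{N\to\infty}\E\tr H_N^4<\ell+1,
\]
then $(H_N)$ has averaged sine statistics. For every $q\ge2$ there is a sequence of such kernels with $\E\tr H_N^4\to\ell+1$ for which the conclusion fails.
\end{theorem}

Thus the semicircular law requires the fourth moment to tend to $2$, whereas any bound below $3$ already forces averaged sine statistics, in every order.

Theorem \ref{fourth} comes from a result on arbitrary finite sums. Call a sequence of finite sums of Wigner integrals \emph{bounded} if its orders and $L^2$ norms are bounded. Call $(F_N)$ \emph{asymptotically composite} if there are $h\in\C[t]$ with $\deg h\ge2$ and a bounded sequence $(Q_N)$ such that
\[
\liminf_{N\to\infty}\|F_N-h(Q_N)\|_2=0 .
\]
For a constant sequence $F_N=F$ this just means that $F=h(Q)$; see Remark \ref{constant}.

\begin{theorem}\label{main}
If the sequence $(F_N)$ in \eqref{model} is bounded and not asymptotically composite, then $(H_N)$ has averaged sine statistics.
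\end{theorem}

For centered self-adjoint $A$, write $\kappa_4(A)=\tau(A^4)-2\tau(A^2)^2$.

\begin{corollary}[Two orders of opposite parity]\label{parity}
Let $q>r\ge1$ have opposite parity, and let $\ell$ be the least prime factor of $q$. Let $F_N=I_q^S(f_N)+I_r^S(g_N)$, where $f_N,g_N$ are mirror symmetric and $\|f_N\|_2^2+\|g_N\|_2^2=1$. Assume that
\[
\kappa_4(F_N)\to0\qquad\text{or}\qquad\limsup_{N\to\infty}\big[\kappa_4(F_N)-(\ell-1)\|f_N\|_2^4\big]<0 .
\]
Then $H_N=I_q^N(f_N)+I_r^N(g_N)$ has averaged sine statistics. In the first case \eqref{sine} holds along the whole sequence, with the semicircular density.
\end{corollary}

No rate of convergence and no condition on the internal contractions is assumed. All our results concern complex Gaussian noise and a macroscopic average over $E$. We prove nothing at a fixed energy or at the edge, so Theorem \ref{main} does not contain \cite{GHW26}.

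The proof has two main ingredients. The first is a Euclidean algorithm in Wigner chaos, which replaces linearization. It shows that a suitable free Stein kernel is nondegenerate at all but finitely many energies. The second is an estimate for the Stein kernel of the matrix model. This kernel is built from the contractions \eqref{internal}, and only their operator norms matter, even on the scale $1/N$. We conclude with loop equations, following \cite{BH26}.

Section 2 fixes notation and recalls the results that we use. Section 3 contains the proof of Theorem \ref{main}. In Section 4 we deduce Theorem \ref{fourth} and Corollary \ref{parity}, and give the example which shows sharpness.

\section{Notation and Basic Facts on Wigner and Matrix Chaos}
\subsection{Wigner chaos}
The adjoint of a kernel is $f^*(t_1,\dots,t_n)=\overline{f(t_n,\dots,t_1)}$, and mirror symmetry means $f=f^*$. The contraction $f\stackrel l\frown g$ pairs the last $l$ variables of $f$ with the first $l$ variables of $g$ in reverse order. By \cite{BS98},
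\begin{equation}\label{product}
I_n^S(f)I_m^S(g)=\sum_{l=0}^{\min(n,m)}I^S_{n+m-2l}(f\stackrel l\frown g),\qquad\|I_n^S(f)\|\le(n+1)\|f\|_2 .
\end{equation}
For mirror symmetric $f,g$ whose orders $q,r$ have opposite parity, \cite{KNPS12} and \cite[Lemma 3.1]{KM25} give
\begin{equation}\label{cumulant}
\begin{gathered}
\kappa_4(I_q^S(f))=\sum_{l=1}^{q-1}\|f\stackrel l\frown f\|_2^2,\\
\kappa_4(I_q^S(f))+\kappa_4(I_r^S(g))\le\kappa_4\big(I_q^S(f)+I_r^S(g)\big).
\end{gathered}
\end{equation}

Fix a real orthonormal basis $(\varepsilon_i)_{i\ge1}$ of $L^2(\R_+)$. The free semicircular variables $S_i=I_1^S(\varepsilon_i)$ generate a tracial von Neumann algebra $(\cM,\tau)$. For a word $\alpha=i_1\cdots i_n$ put $I(\alpha)=I_n^S(\varepsilon_{i_1}\otimes\cdots\otimes\varepsilon_{i_n})$. These elements form an orthonormal basis of $L^2(\cM)$.

Let $\cP\subset\cM$ be the algebra of finite sums of Wigner integrals, written as $A=\sum_\alpha A_\alpha I(\alpha)$. Let $\deg A$ be the highest order in $A$ and $\tp A$ the kernel of that order, so that $\tp(AB)=\tp A\otimes\tp B$. On the Hilbert space $\cP_n=\{\deg A\le n\}$ the operator norm and the $L^2$ norm are equivalent, by \eqref{product}.

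An element is \emph{composite} if it equals $h(Q)$ with $Q\in\cP$ and $\deg h\ge2$; this includes the constants. A nonconstant element is \emph{irreducible} if it is not a product of two nonconstant elements.

\begin{theorem}[\cite{Mai15}]\label{mai}
A nonzero element of $\cP$ is not a zero divisor in $\cM$. In particular, the law of a nonconstant self-adjoint element of $\cP$ has no atoms.
\end{theorem}

\begin{theorem}[{\cite[Theorem A]{Vol20}}]\label{volcic}
If $P$ is a noncomposite element of the free algebra $\C\langle x_1,\dots,x_n\rangle$, then $P-\lambda$ is irreducible for all but finitely many $\lambda\in\C$.
\end{theorem}

\subsection{Free Malliavin calculus}
The components of the free Malliavin derivative are
\[
\nabla_iA=\sum_{\alpha,\beta}A_{\alpha i\beta}\,I(\alpha)\otimes I(\beta).
\]
On polynomials they are the free difference quotients \cite{BS98}. Put $R_i=(\mathrm{id}\otimes\tau)\nabla_i$ and $L_i=(\tau\otimes\mathrm{id})\nabla_i$. These contractions of $L^2(\cM)$ delete a final, respectively an initial, letter $i$. Let $A\in\cP$ act by left multiplication. The Leibniz rule gives
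\begin{equation}\label{commutator}
[R_i,A]x=\sum_{\alpha,\beta}A_{\alpha i\beta}\,\tau(I(\beta)x)\,I(\alpha),\qquad x\in L^2(\cM).
\end{equation}
Hence $[R_i,A]$ is a Hilbert--Schmidt operator with values in $\cP_{\deg A-1}$. The kernel of order $\deg A-1$ in \eqref{commutator} is $\tau(x)R_i\tp A$.

\subsection{Matrix-valued integrals}
The matrices $X_i=\int\varepsilon_i\,dB$ are independent GUE matrices. Write $X_i=N^{-1/2}\sum_cg_{ic}T_c$, where $(T_c)$ is a basis of Hermitian matrices, orthonormal for $\Tr$, and the $g_{ic}$ are independent standard Gaussians. We abbreviate $\nu=(i,c)$ and $\partial_\nu=\partial/\partial g_\nu$, and write $\partial$ for the whole gradient.

Put $X_\alpha=X_{i_1}\cdots X_{i_n}$ and denote Wick ordering by colons. The matrix integral with the same kernels as $A\in\cP$ is $A^{(N)}=\sum_\alpha A_\alpha\wick{X_\alpha}$. Every pairing integral is bounded by the product of the norms of its kernels \cite{KNPS12}. The genus expansion therefore gives, uniformly for bounded orders and norms,
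\begin{equation}\label{genus}
\begin{gathered}
\E\tr(A_1^{(N)}\cdots A_k^{(N)})=\tau(A_1\cdots A_k)+O(N^{-2}),\\
\operatorname{Var}\tr(A_1^{(N)}\cdots A_k^{(N)})=O(N^{-2}).
\end{gathered}
\end{equation}
The Gaussian divergence $\delta(v)=\sum_\nu(g_\nu-\partial_\nu)v_\nu$ has mean zero and satisfies \cite{N06}
\begin{equation}\label{skorokhod}
\delta(\Phi v)=\Phi\,\delta(v)-\sum_\nu v_\nu\partial_\nu\Phi,\qquad\E|\delta(v)|^2\le\E|v|^2+\E|\partial v|^2 ,
\end{equation}
where $|\cdot|$ is the $\ell^2$ norm in all indices. For matrices we put $\|Y\|_p=(\tr|Y|^p)^{1/p}$.

We also use Kolmogorov's inequality. For a complex measure $\vartheta$ and $w\notin\R$,
\begin{equation}\label{weak}
\operatorname{Leb}\Big\{E:\Big|\int\frac{d\vartheta(x)}{x-E-w}\Big|>t\Big\}\le\frac{C\|\vartheta\|_{\mathrm{TV}}}t ,
\end{equation}
with an absolute constant $C$, and likewise for boundary values. It extends to measures with values in a Hilbert space: pair with a standard Gaussian vector and average.

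\section{Proof of Theorem \ref{main}}
Fix a free ultrafilter $\omega$ on a subsequence along which the law of $F_N$ converges. It suffices to prove \eqref{sine} along every such $\omega$. In this section all limits in $N$ are taken along $\omega$.

\subsection{The limit of a bounded sequence}
We first realize the limit of $(F_N)$ inside $\cP$. A related decomposition in classical chaos is due to Herry, Malicet and Poly \cite{HMP24}. A \emph{flattening} of a kernel of order $n$ is the integral operator between its first $l$ and its last $n-l$ variables, where $0<l<n$.

\begin{lemma}\label{limit}
One can assign a bounded sequence $(A_N)$ to every $A\in\cP$ so that, modulo null sequences, $A\mapsto(A_N)$ is a trace-preserving $*$-homomorphism with the following properties.
\begin{enumerate}
\item $(F_N)$ is the image of a self-adjoint $F\in\cP$.
\item $I(i_1\cdots i_k)$ is sent to the integral of $e_{i_1,N}\otimes\cdots\otimes e_{i_k,N}$. Here $e_{i,N}$ is a mirror symmetric unit kernel of an order $n_i\le d$, and all its flattenings tend to zero in operator norm.
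\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal H_n$ be the ultrapower of $L^2(\R_+^n)$, with tensor products, adjoints and contractions defined termwise. For $n\ge1$ let $\mathcal L_n\subset\mathcal H_n$ be the orthogonal complement of all products $a\otimes b$ whose factors have positive order. Testing against leading singular vectors shows that $e\in\mathcal L_n$ exactly when all its flattenings tend to zero in operator norm. Consequently, contracting a proper initial or final block of variables of $e$ against any bounded sequence of kernels gives zero.

For $e\in\mathcal L_n$ and $e'\in\mathcal L_{n'}$ it follows that
\[
\langle e\otimes a,e'\otimes a'\rangle=\delta_{nn'}\langle e,e'\rangle\langle a,a'\rangle .
\]
By induction on $n$, tensor products of elements of the spaces $\mathcal L_j$ span a dense subspace of $\mathcal H_n$. Thus $\bigoplus\mathcal H_n$ is the full Fock space over $\mathcal L=\bigoplus\mathcal L_n$. When the first kernel in \eqref{product} is $e=e^*\in\mathcal L_n$, only the terms $l=0$ and $l=n$ survive. So multiplication by $I_n^S(e)$ is creation plus annihilation of $e$.

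Choose a countably infinite orthonormal family of homogeneous self-adjoint vectors $e_i\in\mathcal L$, of orders at most $d$, whose Fock space contains the kernels of $(F_N)$. Sending $S_i$ to $I_{n_i}^S(e_i)$ defines the required map on polynomials. It extends to $\cP$ by the norm bound in \eqref{product}.
\end{proof}

The law $\mu$ of $F$ is the limit law of $F_N$. By the hypothesis of Theorem \ref{main}, $F$ is not composite. We number the letters so that $\nabla_1F\ne0$.

\begin{remark}\label{constant}
Suppose that a constant sequence is asymptotically composite. Perform the construction above, along a suitable $\omega$, so that the family $(e_i)$ contains the constant sequences $\varepsilon_i$ and also accommodates $(Q_N)$. The maximal number of other letters in a word is additive under products in $\cP$. Hence $F=h(Q)$ forces $Q$ to contain no other letter, and the original element is composite.
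\end{remark}

\subsection{A Euclidean algorithm in Wigner chaos}

\begin{lemma}\label{bertini}
There is a finite set $\Sigma\subset\R$ such that $F-E$ is irreducible in $\cP$ for every real $E\notin\Sigma$.
\end{lemma}

\begin{proof}
Let $\sum_{j\le m}a_j\otimes b_j=0$ be a relation among nonzero homogeneous kernels, with all terms of the same total order and with $a_m$ of maximal order. Contracting the last variables against $b_m$ gives $a_m=\sum_{j<m}a_j\otimes c_j$. So $\cP$ satisfies Cohn's weak algorithm. Since $\cP_0=\C$, it is a free associative algebra on some set of generators \cite[Section 2.5]{Coh06}.

The element $F$ involves finitely many of these generators. The degree in each generator is additive, so a factor of $F-E$ involves no others. Now apply Theorem \ref{volcic}.
\end{proof}

Let $L^{\infty-}=\bigcap_{p<\infty}L^p(\cM)$, which is an algebra. The next proof uses a Cotlar identity, as Mei and Ricard \cite{MR17} did for free Hilbert transforms. Lowering degrees by partial traces of derivatives is an idea of Mai, Speicher and Weber \cite{MSW17}.

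\begin{lemma}\label{euclid}
For every right ideal $\mathcal I$ of $L^{\infty-}$, the right ideal $\mathcal I\cap\cP$ of $\cP$ is principal.
\end{lemma}

\begin{proof}
We first show that $R=R_i$ preserves $L^{\infty-}$. Write $L=L_i$. For polynomials $x,y$, formula \eqref{commutator} gives $L([R,y]x)=[R,Ly]x$, that is,
\[
(Ly)(Rx)=R((Ly)x)+L(yRx)-LR(yx).
\]
Take $y=x^*$, so that $Ly=(Rx)^*$. If $c_p$ is the common norm of $R$ and $L$ on $L^p$, then
\[
\|Rx\|_{2p}^2\le2c_p\|x\|_{2p}\|Rx\|_{2p}+c_p^2\|x\|_{2p}^2 .
\]
Hence $c_{2p}\le(1+\sqrt2)c_p$. Since $c_2=1$, the claim follows.

Let $\mathcal J=\mathcal I\cap\cP$ be nonzero, and let $v\in\mathcal J$ be nonzero of minimal degree $k$. We may assume $k\ge1$. Suppose that $\mathcal J\ne v\cP$, and choose $a\in\mathcal J\setminus v\cP$ of minimal degree $l\ge k$.

The range projection of $\left(\begin{smallmatrix}a&v\\0&0\end{smallmatrix}\right)\in M_2(\cM)$ has normalized trace at most $1/2$, so its kernel projection is nonzero. A nonzero column of that projection gives a relation
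\[
ax+vy=0,\qquad x,y\in L^{\infty-},
\]
and $x\neq0$ by Theorem \ref{mai}. For any such relation,
\[
w_i:=[R_i,a]x+[R_i,v]y=-aR_ix-vR_iy
\]
belongs to $\mathcal J$ and has degree less than $l$. Thus $w_i=vt_i$ with $t_i\in\cP$, and $(R_ix,R_iy+t_i)$ is again a relation. Some coefficient $\tau(R_{i_1}\cdots R_{i_n}x)$ of $x$ is nonzero. After iterating and rescaling, we may therefore assume $\tau(x)=1$.

The kernel of order $l-1$ in $w_i$ is now $R_i\phi$, where $\phi=\tp a+\delta_{kl}\tau(y)\tp v$. Since $w_i=vt_i$, each $R_i\phi$ has the form $\tp v\otimes c_i$, and it is zero if $l=k$. From $\phi=\sum_iR_i\phi\otimes\varepsilon_i$ we get $\tp a=\tp v\otimes c$ for a square-integrable kernel $c$. Then $a-vI_{l-k}^S(c)$ lies in $\mathcal J\setminus v\cP$ and has degree less than $l$, a contradiction.
\end{proof}

The second half of the next proof adapts Miyagawa's argument that square-integrable rational functions of semicircular variables are bounded \cite{Miy26}.

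\begin{lemma}\label{bezout}
Let $E\in\R\setminus\Sigma$, and let $v\in\cP$ be nonzero with $\deg v<\deg F$. Then $T=(F-E)^2+vv^*$ is invertible in $\cM$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{euclid} to $\mathcal I=(F-E)L^{\infty-}+vL^{\infty-}$. The generator divides $F-E$ and has degree at most $\deg v$, so it is a constant. Hence $1=Cx$, where $C$ is the row $(F-E,v)$ and $x$ is a column with entries in $L^{\infty-}$. For $\epsilon>0$,
\[
(T+\epsilon)^{-1}=x^*C^*(CC^*+\epsilon)^{-1}Cx\le x^*x .
\]
Therefore $T$ is injective and $T^{-1}\in L^2(\cM)$.

Let $n=\deg T$ and $\mathcal Y=\{\psi\in L^2(\cM):T\psi\in\cP_n\}$. By \eqref{commutator}, every $R_i$ preserves $\mathcal Y$. Let $\Pi_k$ project onto the chaoses of order at least $k$. For $\psi\in\mathcal Y$ we have $\psi=T^{-1}w$ with $w\in\cP_n$ and $\|w\|\le C_T\|\psi\|_2$. Multiplication by $w$ raises the order by at most $n$. So there is a $k$, independent of $\psi$, such that
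\[
\|\Pi_k\psi\|_2\le\|\Pi_{k-n}T^{-1}\|_2\|w\|\le\tfrac12\|\psi\|_2 .
\]
It follows that
\[
\|\Pi_{j+k}\psi\|_2^2=\sum_{i_1,\dots,i_j}\|\Pi_kR_{i_1}\cdots R_{i_j}\psi\|_2^2\le\tfrac14\|\Pi_j\psi\|_2^2 .
\]
The chaos expansion of $T^{-1}\in\mathcal Y$ thus decays geometrically. By \eqref{product} it converges in operator norm.
\end{proof}

For states $\theta,\theta'$ on $\cM$, not necessarily normal, define a positive form on the Hilbert tensor product $\cP_{\deg F-1}\otimes\cP_{\deg F-1}$ by
\[
\langle a\otimes b,a'\otimes b'\rangle_{\theta,\theta'}=\theta(aa'^*)\,\theta'(b'^*b).
\]
It is bounded, uniformly in $\theta$ and $\theta'$. For a nonzero projection $p$ put $\theta_p=\tau(p\,\cdot)/\tau(p)$.

\begin{proposition}\label{regular}
\begin{enumerate}
\item For each compact interval $J_0\subset\R\setminus\Sigma$ there are $c,\delta>0$ and a finite sum $\sum_lA_l\otimes B_l$ such that
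\[
\cK(\theta,\theta'):=\Big\langle\nabla_1F,\sum_lA_l\otimes B_l\Big\rangle_{\theta,\theta'}
\]
has real part at least $c$ whenever $\theta((F-E)^2)\le\delta^2$ and $\theta'((F-E)^2)\le\delta^2$ for some $E\in J_0$.
\item The law $\mu$ has a density $\rho$, which is bounded on each such $J_0$.
\item Every element of $\cM$ that commutes with $F$ is a function of $F$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Suppose that $\theta$ and $\theta'$ vanish on $(F-E)^2$, where $E\in J_0$. By Lemma \ref{bezout}, the forms $\theta(aa^*)$ and $\theta'(b^*b)$ are given by injective positive operators on $\cP_{\deg F-1}$. Their tensor product is injective, so $\langle\nabla_1F,\nabla_1F\rangle_{\theta,\theta'}>0$.

This quantity is weak-$*$ continuous in $(\theta,\theta')$, being a uniform limit of finite sums. By compactness of $J_0$ and of the state space, it is at least $2c>0$ under the stated condition when $\delta$ is small. Take for $\sum_lA_l\otimes B_l$ a sufficiently long partial sum of $\nabla_1F$.

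(2) We use a dual operator, in the spirit of \cite{CS16}. Define a bounded operator on $L^2(\cM)$ by $\cD x=\sum_lR_1(xB_l^*)A_l^*$. By \eqref{commutator}, $[\cD,W]$ is Hilbert--Schmidt for every $W\in\cP$, and
\[
\langle[\cD,F]p',p\rangle=\tau(p)\tau(p')\,\cK(\theta_p,\theta_{p'}).
\]
Let $J\subset J_0$ be an interval of length at most $\delta$, let $E\in J$, and put $e_J=1_J(F)$. For projections $p,p'\le e_J$ we obtain
\begin{equation}\label{repulsion}
c\,\tau(p)\tau(p')\le|\langle\cD((F-E)p'),p\rangle|+|\langle\cD p',(F-E)p\rangle| .
\end{equation}
The choice $p=p'=e_J$ gives $c\mu(J)\le2\|\cD\||J|$. Since $\mu(\Sigma)=0$ by Theorem \ref{mai}, assertion (2) follows.

(3) Let $p$ be a projection commuting with $F$, and let $c_p(F)$ be its conditional expectation given $F$. Partition $J_0$ into intervals $J$ of equal length, and apply \eqref{repulsion} to $pe_J$ and $(1-p)e_J$. After division by $|J|$, each term on the right has the form
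\[
|\langle\cD x'_J,x_J\rangle|=|\langle[p,\cD]x'_J,x_J\rangle|,\qquad x_J=p\,\phi_J(F),\quad x'_J=(1-p)\psi_J(F),
\]
with $|\phi_J|,|\psi_J|\le1_J$. Choose $W=W^*\in\cP$ with $\|p-W\|_2\le\epsilon$. Then
\begin{align*}
\sum_J|\langle[p-W,\cD]x'_J,x_J\rangle|&\le2\|\cD\|\sum_J\mu(J)^{1/2}\|(p-W)e_J\|_2\le2\|\cD\|\epsilon,\\
\sum_J|\langle[W,\cD]x'_J,x_J\rangle|&\le\|[W,\cD]\|_{\mathrm{HS}}\Big(\sum_J\mu(J)^2\Big)^{1/2}.
\end{align*}
The second line uses the orthogonality of each of the families $(x_J)$ and $(x'_J)$. It tends to zero with the mesh. As $\epsilon$ is arbitrary,
\[
\int_{J_0}c_p(1-c_p)\rho^2\,dx=\lim\sum_J\frac{\tau(pe_J)\,\tau((1-p)e_J)}{|J|}=0 .
\]
This holds for every $J_0$, so $\|p-c_p(F)\|_2^2=\int c_p(1-c_p)\,d\mu=0$. The commutant of $F$ is generated by its projections, and (3) follows.
\end{proof}

\subsection{The Stein kernel of the matrix model}
The symbol $\Lambda$ denotes a nonnegative random variable with $\limsup_N\E\Lambda^p<\infty$ for every $p$. It may change from line to line, but it never depends on test vectors, test matrices or the energy. The following bounds can therefore be applied to eigenvectors and resolvents of $H_N$.

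\begin{lemma}\label{gauss}
Consider words of bounded total length. The following bounds hold simultaneously for all unit vectors $u,u',v,v'\in\C^N$. The moment bounds for $\Lambda$ depend only on the bound for the length.
\begin{enumerate}
\item Let $k$ be a square-summable array with values in a Hilbert space, indexed by words $\alpha,\beta$ and nonempty words $\gamma_1,\dots,\gamma_L$. Then
\[
\Big|\wick{\sum k_{\alpha,\beta,\gamma}\otimes X_\alpha u\otimes X_\beta u'\prod_{s=1}^L\tr X_{\gamma_s}}\Big|\le\Lambda N^{-L/2}\|k\|_2 .
\]
The vector $X_\alpha u$ may be replaced by the row vector $u^*X_\alpha$.
\item For at most $N$ orthonormal elements $a_j\in\cP$, we have $\sum_j|v^*a_j^{(N)}u|^2\le\Lambda$.
\item For a scalar matrix $k=(k_{\alpha,\beta})$,
\[
\Big|\wick{\sum k_{\alpha,\beta}(v^*X_\alpha u)(v'^*X_\beta u')}\Big|\le\Lambda\big(\|k\|_\op+N^{-1/2}\|k\|_2\big).
\]
\end{enumerate}
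\end{lemma}

\begin{proof}
We fix the length of each word and estimate $L^N$ norms. The unit sphere of $\C^N$ has a $\frac12$-net with at most $5^{2N}$ points. A supremum over a bounded number of unit vectors therefore costs only a constant factor in $L^N$, and we may fix the vectors.

We may also decouple. If $P$ is $n$-linear, $X^1,\dots,X^n$ are independent copies of $(X_i)$, and $X=n^{-1/2}\sum_sX^s$, then
\[
\wick{P(X,\dots,X)}=n^{n/2}\,\E[P(X^1,\dots,X^n)\mid X].
\]
By Jensen's inequality it suffices to use an independent copy at each position, without Wick ordering.

For fixed vectors $y_i$ in the tensor product of $\C^N$ with a Hilbert space, the norm of $\sum_i(X_i\otimes1)y_i$ has second moment $|y|^2=\sum_i|y_i|^2$. Its Lipschitz constant in the variables $g_\nu$ is at most $N^{-1/2}|y|$. By Gaussian concentration its $L^N$ norm is at most $C|y|$. Applying this one letter at a time proves (1) for $L=0$.

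For fixed Hilbert-valued matrices $Y_i$, the Gaussian vector $\sum_i\tr(X_iY_i)$ has second moment $N^{-2}\sum_i\|Y_i\|_2^2$. Its $L^N$ norm is thus at most $CN^{-1/2}(\sum_i\|Y_i\|_2^2)^{1/2}$. Apply this to the first letter of a trace. The other letters are covered by the previous estimate, because $\|Y_i\|_2^2$ is the average of $|Y_iu|^2$ over an orthonormal basis. This proves (1).

Assertion (2) follows from (1), applied to $\sum_jy_ja_j$, and one more net for the unit vector $(y_j)$.

For (3), put $y_\beta=v'^*X_\beta u'$. Conditionally on $y$, the $L^N$ norm of the decoupled sum is at most $C|ky|$. Split the singular values $t_1\ge t_2\ge\cdots$ of $k$ into consecutive blocks of size $N$, and use the decoupled form of (2) in each block. This gives
\[
\big\||ky|^2\big\|_{L^{N/2}}\le C\sum_{n\ge0}t_{nN+1}^2\le C\big(\|k\|_\op^2+N^{-1}\|k\|_2^2\big).\qedhere
\]
\end{proof}

For $A\in\cP$ write $\hat A=(A_N)^{(N)}$, where $(A_N)$ is the sequence from Lemma \ref{limit}. In particular $\hat F=H_N$. Let $e_N=e_{1,N}$ and $n=n_1$, and put
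\[
Z_i=\sum_\gamma(e_N)_{i\gamma}\wick{X_\gamma},\qquad V_{(i,c)}=N^{-1/2}T_cZ_i .
\]
Then $\hat S_1=\delta(V)$ entrywise. Since
\[
\partial_{(i,c)}\hat A=N^{-1/2}\sum_{\alpha,\beta}(A_N)_{\alpha i\beta}\wick{X_\alpha T_cX_\beta},
\]
Lemma \ref{gauss}(1) gives, for all unit vectors $u,v$ and matrices $Y,Y'$,
\begin{equation}\label{gradient}
\begin{gathered}
\|\hat A\|\le\Lambda,\qquad\sum_\nu|v^*(\partial_\nu\hat A)u|^2\le\frac\Lambda N,\\
\sum_\nu\|Y(\partial_\nu\hat A)Y'\|_2^2\le\Lambda\|Y\|_2^2\|Y'\|_2^2 .
\end{gathered}
\end{equation}
The last bound follows from the second by singular value decomposition of $Y$ and $Y'$. The same bounds hold for the column $(Z_i)_i$, with squares summed over $i$.

The Stein kernel of $\hat S_1$ and $\hat W$ is the random bilinear form
\[
\cQ_W(Y,Y')=\sum_\nu\tr\big(V_\nu Y(\partial_\nu\hat W)Y'\big).
\]

\begin{proposition}\label{kernel}
Let $W\in\cP$, and let $\sum_ra_r\otimes b_r$ be a finite partial sum of the series $\nabla_1W$ whose remainder has norm less than $\epsilon$. For $\omega$-almost all $N$ there are random linear maps $\Theta,\Theta':M_N(\C)\to\C^N$ such that, for all $Y,Y'$,
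\[
\Big|\cQ_W(Y,Y')-\sum_r\tr(\hat a_rY)\tr(\hat b_rY')\Big|\le\epsilon|\Theta Y||\Theta'Y'|+\frac{\Lambda}{\sqrt N}\|Y\|_1\|Y'\|_1 .
\]
Moreover $|\Theta Y|+|\Theta'Y|\le\Lambda\|Y\|_1$, with moment bounds independent of $\epsilon$.
\end{proposition}

\begin{proof}
Write $\approx$ for equality of bilinear forms up to $\Lambda N^{-1/2}\|Y\|_1\|Y'\|_1$. By convexity it suffices to check such a bound for $Y=Nuv^*$ and $Y'=Nu'v'^*$, with unit vectors. Let $\mathcal W_k(Y,Y')$ be the form which, for these matrices, equals the Wick-ordered sum in Lemma \ref{gauss}(3).

The identity $\sum_cT_cYT_c=(\Tr Y)1$ gives
\[
\cQ_W(Y,Y')=\sum(W_N)_{\alpha i\beta}(e_N)_{i\gamma}\,(v^*X_\alpha X_\gamma u)(v'^*X_\beta u').
\]
Here the letters of $\alpha,\beta$ are Wick ordered together, and those of $\gamma$ separately. By the product formula for Wick products, this is a sum of fully Wick-ordered terms, indexed by partial matchings between the two groups of letters.

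A matching with $m$ pairs produces a factor $N^{-m}$, a kernel of bounded norm and two open chains. It also produces $L_0$ empty and $L$ nonempty unnormalized traces. Each pair creates at most one trace, so $L_0+L\le m$. By Lemma \ref{gauss}(1), the term is at most $\Lambda N^{-m+L_0+L/2}$. It is thus negligible unless $L_0=m$.

If $L_0=m$, every pair splits off a trace, in whatever order the pairs are contracted. So all pairs lie in the first chain and do not cross. They enclose no unpaired letter, since the traces are empty. Hence they are nested around the junction of $\alpha$ and $\gamma$. We conclude that $\cQ_W\approx\mathcal W_{k_N}$, where $k_N$ is the coefficient matrix of
\[
\sum(W_N)_{\alpha i\beta}(e_N)_{i\gamma}\,I(\alpha)I(\gamma)\otimes I(\beta).
\]

Expand this by \eqref{product}. In each term an initial block of variables of $e_N$ is contracted. If the block is proper, the term tends to zero in $L^2$ by Lemma \ref{limit}. The remaining terms are the contractions \eqref{internal} of the kernels of $W_N$ with $e_N$, at all positions. Thus, for bounded sequences of kernels $a_N,b_N$,
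\[
\lim\langle k_N,a_N\otimes b_N\rangle=\langle W,a\otimes e_1\otimes b\rangle=\langle\nabla_1W,a\otimes b\rangle,
\]
where the last two products are taken in the Fock space over $\mathcal L$ and in its tensor square. Put $k'_N=k_N-\sum_ra_{r,N}\otimes b_{r,N}$. Testing against its leading singular vectors gives $\lim\|k'_N\|_\op<\epsilon$. The norm $\|k'_N\|_2$ is bounded, although it need not be small.

A pair joining two different chains creates no trace. The counting above therefore shows that, for unit elements $a,b$ of bounded order,
\begin{equation}\label{unwick}
|\mathcal W_{a\otimes b}(Y,Y')-\tr(a^{(N)}Y)\tr(b^{(N)}Y')|\le\Lambda N^{-1}\|Y\|_1\|Y'\|_1 ,
\end{equation}
with uniform moment bounds. This handles the finite sum over $r$.

Let $k'_N=\sum_jt_ja'_j\otimes b'_j$ be a singular value decomposition. The part with $j>N$ has operator norm $O(N^{-1/2})$ and is negligible by Lemma \ref{gauss}(3). Since $\sum_{j\le N}t_j=O(\sqrt N)$, estimate \eqref{unwick} and Minkowski's inequality give
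\[
\mathcal W_{k'_N}(Y,Y')\approx\sum_{j\le N}t_j\tr\big({a'_j}^{(N)}Y\big)\tr\big({b'_j}^{(N)}Y'\big).
\]
Let $\Theta Y$ and $\Theta'Y'$ be the two vectors of traces, and apply Lemma \ref{gauss}(2).
\end{proof}

\subsection{The microscopic loop equation}
Fix $J_0$ with $\mu(J_0)>0$, and $A_l,B_l$ as in Proposition \ref{regular}. Let $E$ be uniform on $J_0\cap\{\rho>0\}$ and independent of the matrices. In this subsection $o(1)$ means convergence to zero in probability. Let $(u_j)$ be an orthonormal eigenbasis of $H_N$. For $w\notin\R$ put
\[
x_j=N(\lambda_j-E),\qquad G=\Big(H_N-E-\frac wN\Big)^{-1},\qquad s_N(w)=\tr G=\sum_j\frac1{x_j-w}.
\]
By \eqref{weak}, $s_N(w)$ is tight. This use of a random energy appears in \cite{AW15}. Integrating in $E$ first, we also get
\begin{equation}\label{average}
\begin{gathered}
\E\|G\|_1=O(\log N),\qquad\E\#\{j:|x_j|\le M\}=O(M),\\
\E\sum_{|x_j|>M}|x_j-w|^{-2}=O(1/M).
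\end{gathered}
\end{equation}

Let $m_\pm(E)=\tau((F-E\mp\ii0)^{-1})$, so that $m_+-m_-=2\pi\ii\rho\ne0$. For $A\in\cP$ let $c_A(F)$ be the conditional expectation of $A$ given $F$. By the Plemelj formula there is one function $d_A$ such that, for both signs and almost every $E$,
\[
\tau\big(A(F-E\mp\ii0)^{-1}\big)=c_A(E)m_\pm(E)+d_A(E).
\]
The next lemma is a version of Shnirelman's argument for quantum ergodicity.

\begin{lemma}\label{ergodic}
Let $A=W_1\cdots W_k$ with $W_i\in\cP$, and let $\mathbf A=\hat W_1\cdots\hat W_k$. For fixed $w$ and $M$,
\begin{gather*}
\tr(\mathbf AG)=c_A(E)s_N(w)+d_A(E)+o(1),\\
\sum_{|x_j|,|x_{j'}|\le M}|u_j^*\mathbf Au_{j'}-\delta_{jj'}c_A(E)|^2=o(1).
\end{gather*}
\end{lemma}

\begin{proof}
Choose a polynomial $\phi$ with $\|c_A-\phi\|_{L^2(\mu)}\le\epsilon$, and put $\mathbf A^0=\mathbf A-\phi(H_N)$. By \eqref{genus}, the measures
\[
\E\frac1N\sum_{j,j'}|u_j^*\mathbf A^0u_{j'}|^2\delta_{(\lambda_j,\lambda_{j'})}
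\]
converge in moments to a compactly supported measure, and hence weakly. The limit is the joint spectral measure of left and right multiplication by $F$ at the vector $A-\phi(F)$. Its mass on the diagonal is the squared norm of the projection of $A-\phi(F)$ onto the commutant of $F$. By Proposition \ref{regular}(3) this is at most $\epsilon^2$. Therefore
\begin{equation}\label{qe}
\lim\E\frac1N\sum_{|\lambda_j-\lambda_{j'}|\le2M/N}|u_j^*\mathbf A^0u_{j'}|^2\le\epsilon^2 .
\end{equation}
The second assertion follows by integrating in $E$, because $\phi(E)\to c_A(E)$ in probability as $\epsilon\to0$.

By \eqref{qe}, $\tr(\mathbf A^0G)$ is the Cauchy transform of a measure whose expected total variation has limit at most $\epsilon$. It is small in probability by \eqref{weak}. Next, polynomial division and \eqref{genus} give
\[
\tr(\phi(H_N)G)=\phi(E)s_N(w)+\int\frac{\phi(x)-\phi(E)}{x-E}\,d\mu(x)+o(1).
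\]
The integral equals $d_{\phi(F)}(E)$. It tends to $d_A(E)$ in probability as $\epsilon\to0$, again by \eqref{weak}.
\end{proof}

Let $\cK(E)$ be the limit of $\cK(\theta_{e_J},\theta_{e_J})$ as the interval $J$ shrinks to $E$. By Lebesgue differentiation it exists almost surely. It is the uniform limit of
\begin{equation}\label{leading}
\sum_{r,l}c_{a_rA_l^*}(E)\,c_{B_l^*b_r}(E)
\end{equation}
along the partial sums $\sum_ra_r\otimes b_r$ of $\nabla_1F$. Proposition \ref{regular}(1) gives $\re\cK(E)\ge c$.

We integrate by parts along the vector field
\[
v_\nu=\tr(V_\nu Y),\qquad Y=\sum_l\hat A_l^*G\hat B_l^* .
\]
Put $\sigma(w)=\sum_j|x_j-w|^{-2}=N^{-1}\|G\|_2^2$. We have
\[
|v|^2=N^{-2}\sum_i\|Z_iY\|_2^2,\qquad|\partial v|^2=N^{-2}\sum_{i,\nu}\|\partial_\nu(Z_iY)\|_2^2,
\]
and
\[
\partial_\nu s_N(w')=-N\sum_j\frac{u_j^*(\partial_\nu H_N)u_j}{(x_j-w')^2}.
\]
Hence \eqref{gradient} yields
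\begin{equation}\label{field}
|v|^2\le\frac{\Lambda\sigma(w)}N,\qquad|\partial v|\le\Lambda(1+\sigma(w)),\qquad|\partial s_N(w')|\le\Lambda\sqrt N\,\sigma(w').
\end{equation}

\begin{lemma}\label{loopterms}
For fixed $w,w'\notin\R$,
\begin{align}
\delta(v)&=\cK(E)\,(s_N(w)-m_+(E))(s_N(w)-m_-(E))+o(1),\label{drift}\\
\sum_\nu v_\nu\partial_\nu s_N(w')&=-\cK(E)\sum_j\frac1{(x_j-w)(x_j-w')^2}+o(1).\label{variation}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{skorokhod} and the Leibniz rule,
\begin{equation}\label{divergence}
\begin{split}
\delta(v)=\sum_l\Big[&\tr(\hat S_1\hat A_l^*G\hat B_l^*)-\cQ_{A_l^*}(1,G\hat B_l^*)\\
&-\cQ_{B_l^*}(\hat A_l^*G,1)+\cQ_F(\hat A_l^*G,G\hat B_l^*)\Big].
\end{split}
\end{equation}
Apply Proposition \ref{kernel} to each form. The vector $\Theta(\hat A_l^*G)$ is the Cauchy transform of $\sum_j\Theta(\hat A_l^*u_ju_j^*)\delta_{\lambda_j}$, a measure of total variation at most $\Lambda$. By \eqref{weak} its norm is tight, uniformly in $\epsilon$. The same applies to $\Theta'(G\hat B_l^*)$. The other error term is $o(1)$ by \eqref{average}.

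Lemma \ref{ergodic} now shows that $\delta(v)=P_\epsilon(s_N(w))$, up to $o(1)$ and $\epsilon$ times a uniformly tight variable. Here $P_\epsilon$ is a polynomial of degree at most two whose coefficients depend only on $E$. Its quadratic coefficient is \eqref{leading}.

In \eqref{divergence}, remove the hats and replace $\tr$ by $\tau$, $G$ by $(F-z)^{-1}$, and $\cQ_W(Y,Y')$ by $\tau(Y[R_1,W]Y')$. The result is zero, because $\tau(S_1Y)=\tau([R_1,Y]1)$. Truncate each $\nabla_1W$ as before. For every bound $D$ on the order,
\[
\sup\{|\tau(aA_l^*e_J)|:a\in\cP_D,\ \|a\|_2\le1\}\le C\mu(J),
\]
and similarly for $B_l^*$. So \eqref{weak} controls the truncation error at $z=E\pm\ii\eta$ in the same way, uniformly in $\eta$. Letting $\eta\to0$ shows that $P_\epsilon(m_\pm(E))\to0$ in probability as $\epsilon\to0$. Since $m_+\ne m_-$, the coefficients of $P_\epsilon(s)$ converge to those of $\cK(E)(s-m_+)(s-m_-)$. This proves \eqref{drift}.

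The left side of \eqref{variation} equals
\[
-\sum_{j,j'}\frac{k_{jj'}}{(x_j-w)(x_{j'}-w')^2},\qquad k_{jj'}=\sum_l\cQ_F\big(N\hat A_l^*u_ju_{j'}^*,\,Nu_{j'}u_j^*\hat B_l^*\big).
\]
By Proposition \ref{kernel},
\[
k_{jj'}=\sum_{r,l}(u_{j'}^*\hat a_r\hat A_l^*u_j)(u_j^*\hat B_l^*\hat b_ru_{j'})+O(\epsilon\Lambda)+o(1),
\]
uniformly in $j,j'$. Lemma \ref{ergodic} gives $k_{jj'}=\delta_{jj'}\cK(E)+o(1)$ for $|x_j|,|x_{j'}|\le M$.

The first and third bounds in \eqref{field} remain true when the spectral sums defining $G$, $\partial s_N$ and $\sigma$ are restricted to any set of indices. By the Cauchy--Schwarz inequality in $\nu$ and \eqref{average}, the terms with $|x_j|>M$ or $|x_{j'}|>M$ therefore have a sum that is small in probability for large $M$. The same holds on the right side of \eqref{variation}.
\end{proof}

Let $\mathcal N$ be the set of functions
\[
s(w)=c_0+c_1w+\sum_x\Big(\frac1{x-w}-\frac x{1+x^2}\Big),\qquad c_0\in\R,\quad c_1\ge0,
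\]
where $x$ runs over a real multiset with $\sum(1+x^2)^{-1}<\infty$. Give $\mathcal N$ the topology of locally uniform convergence on the upper half-plane $\C_+$. By the standard theory of Nevanlinna functions, the sets $\{|s(w)|\le C\}$ are compact for each $w\in\C_+$, and the configuration of poles depends continuously on $s$. Put
\[
\Gamma(w,w')=\partial_{w'}\frac{s(w)-s(w')}{w-w'}=\sum_x\frac1{(x-w)(x-w')^2}.
\]
For $\Phi=\varphi(s(w_1),\dots,s(w_k))$ with $k\ge1$, $w_j\in\C_+$ and $\varphi\in C_c^1(\C^k)$, put
\[
\mathcal V_w\Phi=\sum_j\Big(\Gamma(w,w_j)\frac{\partial\varphi}{\partial z_j}+\Gamma(w,\bar w_j)\frac{\partial\varphi}{\partial\bar z_j}\Big).
\]

The pair $(E,s_N)$ is tight, so it has a limit $(E,s)$ in law. On the support of $\Phi(s_N)$, the quantity $\sigma(w')$ is bounded for each fixed nonreal $w'$. By \eqref{skorokhod} and \eqref{field}, the variables $\delta(\Phi v)$ are thus bounded in $L^2$, and they have mean zero given $E$. Lemma \ref{loopterms} gives
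\[
\delta(\Phi v)=\cK(E)\big[(s_N(w)-m_+)(s_N(w)-m_-)\Phi+\mathcal V_w\Phi\big]+o(1).
\]
Multiply by a bounded function of $E$ and pass to the limit by uniform integrability. Measurable dependence on $E$ is harmless by Lusin's theorem, since the law of $E$ is fixed.

We have $\cK(E)\ne0$, and a countable dense family of test functions and points suffices. So, conditionally on almost every $E$, the rescaled function
\[
w\longmapsto\frac{s(w/(\pi\rho(E)))-\re m_+(E)}{\pi\rho(E)},
\]
which we again denote by $s$, satisfies
\begin{equation}\label{loop}
\E\big[(s(w)^2+1)\Phi+\mathcal V_w\Phi\big]=0\qquad\text{for all such $\Phi$ and all }w\notin\R .
\end{equation}

\subsection{Identification of the limit}
Bourgade and Huang \cite{BH26} showed, by a reduction to linear differential equations, that loop equations characterize the sine process. The next lemma is a version of their theorem in the unitary case. We include a proof because we have no moment bounds or local law in advance.

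\begin{lemma}\label{unique}
At most one probability law on $\mathcal N$ satisfies \eqref{loop}.
\end{lemma}

\begin{proof}
\emph{Moments.} Let $y=\im w>0$, $P=s(w)^2+1$ and $t=|P|^2$. For an integer $p\ge1$ put $\psi(t)=t^{p-1}(1+\epsilon t)^{-2p}$. By truncation and bounded convergence, \eqref{loop} holds for $\Phi=\bar P\psi(t)$. Both $|\Gamma(w,w)|$ and $|\Gamma(w,\bar w)|$ are at most $y^{-2}\im s(w)$, and $t|\psi'|\le3p\psi$. Therefore
\[
\E[t\psi]\le Cpy^{-2}\,\E[(1+\sqrt t)\psi],
\]
and hence $\E[t\psi]\le C(py^{-2}+p^2y^{-4})\E\psi$. Let $\epsilon\to0$ and use induction on $p$. Since $|s-\ii|\le\min(|P|,|P|^{1/2})$, we obtain
\[
\|s(w)-\ii\|_{L^{2p}}\le C\sqrt p/y .
\]
Thus $s(w)$ is sub-Gaussian, locally uniformly off the real axis.

\emph{Differential equations.} Write $s=-\zeta'/\zeta$ with $\zeta$ entire and real on $\R$. Then $|\zeta(\bar w)|=|\zeta(w)|$, and $|\zeta(x+\ii y)|$ is nondecreasing in $|y|$. Together with the moment bound, this shows that
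\[
\cZ(a,b)=\E\prod_{j=1}^k\frac{\zeta(a_j)}{\zeta(b_j)}
\]
is holomorphic on $\C^k\times(\C\setminus\R)^k$. Fix the signs $\eta_j$ of $\im b_j$. Write $z=(a,b)\in\C^{2k}$, and put $q_j=1$ for $j\le k$ and $q_j=-1$ for $j>k$.

When each $a_j$ lies in the same half-plane as $b_j$, the product equals $\Phi=\exp(-\sum_j\int_{b_j}^{a_j}s)$. By Riemann sums and the moment bound, \eqref{loop} extends to this $\Phi$, with
\[
\mathcal V_w\Phi=-\Phi\sum_lq_l\frac{s(w)-s(z_l)}{w-z_l}.
\]
Put $w=z_j$, write $\partial_j=\partial/\partial z_j$, and use $\partial_j\Phi=-q_js(z_j)\Phi$. This gives
\begin{equation}\label{pde}
\partial_j^2\cZ+\cZ+\sum_{l\ne j}\frac{q_jq_l\,\partial_j\cZ-\partial_l\cZ}{z_j-z_l}=0,\qquad1\le j\le2k .
\end{equation}
Near a point with distinct coordinates, a solution is determined by its $2^{2k}$ derivatives with no repeated index. For $\sigma\in\{\pm1\}^{2k}$ put
\[
\cZ_\sigma=e^{\ii\sum_j\sigma_jz_j}\prod_{j<l}(z_j-z_l)^{e_{jl}},\qquad e_{jl}=\frac{\sigma_j\sigma_l-q_jq_l}2\in\{0,\pm1\}.
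\]
These functions solve \eqref{pde}. Indeed, after division by $\cZ_\sigma$, the simple poles, the double poles and the terms with three indices cancel by the respective identities
\begin{gather*}
2\sigma_je_{jl}+q_jq_l\sigma_j=\sigma_l,\qquad e_{jl}(e_{jl}+q_jq_l)=0,\\
2e_{jl}e_{jm}+q_jq_le_{jm}+q_jq_me_{jl}=e_{lm}.
\end{gather*}
They are linearly independent, so $\cZ=\sum_\sigma c_\sigma\cZ_\sigma$. By analytic continuation this holds on the whole component with the given signs $\eta_j$.

\emph{The coefficients.} The function $\cZ$ stays bounded as one $b_j$ moves vertically away from $\R$. So $c_\sigma=0$ unless $\sigma_{k+j}=\eta_j$ for all $j$. Fix such a $\sigma$ and let $n=\sum_{j\le2k}\sigma_j$. If $n=0$, choose a permutation $\pi$ with $\sigma_j=-\eta_{\pi(j)}$ for all $j\le k$. Otherwise choose any permutation. For distinct $t_j>0$ put
\[
b_j=\ii\eta_jt_jy,\qquad a_j=-\ii\sigma_jt_{\pi(j)}y .
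\]
As $y\to\infty$, all the other remaining terms of the expansion are exponentially small. On the other hand $\cZ_\sigma=C_\sigma y^{n^2/4}$, because $\sum_{j<l}e_{jl}=n^2/4$. Here $C_\sigma\ne0$, since any two points with $e_{jl}\ne0$ lie in opposite half-planes.

Each $a_j$ equals $b_{\pi(j)}$ or its conjugate, so $|\cZ|\le1$. This forces $c_\sigma=0$ when $n\ne0$. When $n=0$ we have $\cZ=1$, so $c_\sigma=1/C_\sigma$.

Thus $\cZ$ is determined. Applying $\partial_{a_1}\cdots\partial_{a_k}$ at $a=b$ gives all the moments $\E\prod_js(b_j)$. These determine the law, by the sub-Gaussian bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The preceding argument applies in particular to $F_N=S_1$. In that case $H_N$ is a GUE matrix, whose bulk limit is the sine process \cite{AGZ10}. So the poles of the unique solution of \eqref{loop} form $\Sine_{1/\pi}$. In the general case it follows that $(E,\xi_{N,E})$ converges in law to $(E,\Sine_{\rho(E)})$ when $E$ is uniform on $J_0\cap\{\rho>0\}$.

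If $O\subset\{\rho=0\}$ is compact, convergence of the mean spectral measure gives
\[
\lim\E\int_O\xi_{N,E}([-M,M])\,dE\le2M\mu(O)=0 .
\]
By exhaustion, the convergence in law holds for $E$ uniform on any bounded interval.

Finally let $\Psi_T$ be the average of $\Psi$ over translations by $t\in[0,T]$. Translating $\xi_{N,E}$ by $t$ amounts to changing $E$ by $t/N$. Replacing $\Psi$ by $\Psi_T$ therefore changes the left side of \eqref{sine} by a quantity tending to zero. Hence the limit of the $L^1$ distance between the two sides of \eqref{sine} is at most
\[
\int|\chi(E)|\ \E\big|\Psi_T(\Sine_{\rho(E)})-\E\Ps i(\Sine_{\rho(E)})\big|\,dE .
\]
This tends to zero as $T\to\infty$, because the sine process is ergodic \cite{Sos00}.
\end{proof}

\section{From Noncompositeness to the Fourth Moment}
It remains to see what compositeness costs in the fourth cumulant.

\begin{lemma}\label{cost}
Let $(F_N)$ in \eqref{model} be bounded, with variance one. Suppose that $\lim_\omega\|F_N-h(Q_N)\|_2=0$, where $(Q_N)$ is bounded and $k=\deg h\ge2$. Let $n$ be the largest order with $\lim_\omega\|f_{n,N}\|_2>0$. Then $k$ divides $n$, and
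\[
\lim_\omega\kappa_4\big(I_n^S(f_{n,N})\big)\ge(k-1)\lim_\omega\|f_{n,N}\|_2^4 .
\]
\end{lemma}

\begin{proof}
Work in the ultrapowers $\mathcal H_j$. Let $u$ be the highest nonzero kernel of $(Q_N)$; its order $m$ is positive because the variance is one. Then $n=km$, and $f=(f_{n,N})$ is a multiple of $u^{\otimes k}$. For each $l\in\{m,2m,\dots,(k-1)m\}$ we can write $f=a\otimes b$ with $b$ of order $l$. Mirror symmetry gives
\[
f\stackrel l\frown f=f\stackrel l\frown f^*=\|b\|_2^2\,a\otimes a^*,
\]
which has norm $\|f\|_2^2$. Now use \eqref{cumulant}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fourth} and Corollary \ref{parity}]
By Theorem \ref{main} it suffices to exclude asymptotic compositeness. Suppose that it holds, and choose $\omega$ as in Lemma \ref{cost}.

For a single integral we have $n=q$, so $k\ge\ell$ and $\lim_\omega\tau(F_N^4)\ge\ell+1$. By \eqref{genus} this contradicts the hypothesis of Theorem \ref{fourth}. Sharpness is proved in Example \ref{sharp}.

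For two integrals of opposite parity, there are two cases. If $\lim_\omega\|f_N\|_2>0$, then $n=q$, and \eqref{cumulant} gives
\[
\lim_\omega\kappa_4(F_N)\ge(\ell-1)\lim_\omega\|f_N\|_2^4>0 .
\]
Otherwise $n=r$, and $\lim_\omega\kappa_4(F_N)\ge1$. Each case contradicts both alternatives in Corollary \ref{parity}. When $\kappa_4(F_N)\to0$, the limit law is semicircular by \cite[Theorem 1.5]{KM25}.
\end{proof}

We close with the example showing that $\ell+1$ cannot be increased.

\begin{example}\label{sharp}
First let $q=\ell$ and $f=\varepsilon_1^{\otimes\ell}$. Then $I_\ell^S(f)=U_\ell(S_1)$, where $U_\ell$ is the monic Chebyshev polynomial of the second kind on $[-2,2]$. By \eqref{cumulant} its fourth moment is $\ell+1$. The matrix is $H_N=\wick{X_1^\ell}$.

By Wick's formula, $H_N=h_N(X_1)$, where the coefficients of $h_N$ are polynomials in $N^{-2}$ and the traces $\tr X_1^j$. By \eqref{genus}, the random polynomials $N(h_N-U_\ell)$ form a tight sequence. Choose a small compact interval $J$ around $0$ such that $U_\ell(x)=E$ has $\ell\ge2$ simple roots in $(-2,2)$ for every $E\in J$.

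The local processes of the GUE at distinct bulk points converge to independent sine processes, since its Christoffel--Darboux kernel stays bounded between separated bulk points. Fix a real polynomial $g$ and $0<t\le1$. Consider the proportion of $E\in J$ for which $(U_\ell+g/N)(X_1)$ has at least two eigenvalues within $t/N$ of $E$. Its mean has a limit at least $ct^2$, with $c>0$ independent of $g$ and $t$. Its variance tends to zero, because distinct energies have distinct roots.

By tightness, with probability arbitrarily close to one, $N(h_N-U_\ell)$ is uniformly within $t$ on $[-3,3]$ of one of finitely many such $g$. Hence, with probability tending to one,
\[
\operatorname{Leb}\{E\in J:\xi_{N,E}([-2t,2t])\ge2\}\ge\tfrac12ct^2|J| .
\]
For sine processes of bounded intensity, the probability of two points in $[-3t,3t]$ is $O(t^4)$. So \eqref{sine} fails for small $t$.

Now let $q=\ell m$ with $m\ge2$. For even $n$, take tensor products $v_1,\dots,v_n$ of $m$ basis vectors each, with all $nm$ basis vectors distinct. Multiply half of the $v_j$ by $\ii$, and put
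\[
u=(2n)^{-1/2}\sum_j(v_j+v_j^*),\qquad f=u^{\otimes\ell}.
\]
The quantity $\|f\stackrel l\frown f\|_2^2$ equals $1$ if $m$ divides $l$, and is $O(1/n)$ otherwise. So $\tau(I_q^S(f)^4)\to\ell+1$ as $n\to\infty$.

Because of the phases, the entries of $I_m^N(u)$ have exactly the covariance of the GUE. For fixed $N$ they are normalized sums of $n$ independent terms, and their proper Wiener contractions are $O(n^{-1/2})$. By the central limit theorem and the product formula, $I_q^N(f)$ converges in law to $\wick{X_1^\ell}$ as $n\to\infty$. Choose $n=n(N)\to\infty$ so fast that these two matrices can be coupled within $N^{-2}$ in operator norm, with probability tending to one. The fourth moments then tend to $\ell+1$, and \eqref{sine} fails as before.
\end{example}

\end{document}
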